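\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\did}{\tau_{\mathrm{DiD}}}
\newcommand{\lag}{\tau_{\mathrm{lag}}}

\begin{document}

\title{Dynamic Choices and the Distance from Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences (DiD) is typically biased when agents choose treatment while learning about their untreated outcomes. This paper determines how large the bias can be. Untreated outcomes follow a two-way model. Agents solve any finite-horizon treatment problem with any private information about their fixed effect, subject to known discounting, no learning across arms, and a monotonicity condition on tastes. With $n$ i.i.d.\ pre-treatment shocks and a smoothly distributed fixed effect, we characterize the selection patterns that can arise as $n$ grows. At each level of past outcomes, selection on the unobserved part of the fixed effect is between zero and twice the amount that DiD presumes, and every such pattern occurs. Hence, if take-up is nondegenerate, a weighted effect on the treated lies, up to $o(1/n)$, between a lagged-outcome estimand and its mirror image through DiD. With linear forecasts and symmetric shocks, an exact version of the bound holds for every $n$, provided past outcomes explain more than half the variance of the fixed effect.
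\end{abstract}

\section{Introduction}

Difference-in-differences rests on parallel trends, an assumption that makes no reference to how treatment is chosen. Marx, Tamer and Tang (2024) confront it with a model of dynamic utility maximization. Their examples show that it survives learning about the treated arm, but generally fails under learning about the control arm and in optimal stopping with learning. They leave two matters open. One is a characterization in the spirit of Vytlacil (2002), which would say exactly what selection the choice model permits. The other is to derive bounds on treatment effects from that model. Their bounds assume monotone selection, which their learning example delivers only within groups that share the same initial information.

This paper addresses both. Let $\theta$ be the fixed effect in untreated outcomes and $X$ the average of $n$ demeaned pre-treatment outcomes. We leave the horizon, the switching costs, the reversibility of treatment and the agent's information about $\theta$ unspecified. Information may be acquired through experimentation. We require that discounting is known, that there is no learning across arms, and that tastes are monotone. The last condition says that, at a given belief about $\theta$, people with better untreated outcomes are on average no more eager for treatment. Choices themselves need not be monotone.

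Our main result, Theorem \ref{thm:char}, is a necessary and sufficient condition. It applies as $n$ grows, with i.i.d.\ pre-treatment shocks and a smooth density for $\theta$. Measure selection on $\theta$ given $X=x$ by a coefficient $\lambda(x)$, scaled so that selection on $X$ alone gives $\lambda=0$ and selection on $\theta$ alone, the case of parallel trends, gives $\lambda=1$. A limiting selection pattern can be generated by the choice model if and only if take-up is nonincreasing in $x$ and
\[
0\le\lambda(x)\le 2 .
\]

For a weighted average effect on the treated $\tau$, and with take-up that does not degenerate, it follows that
\[
|\tau-\did|\le \did-\lag+o(1/n),
\]
where $\lag$ adjusts for the pre-treatment forecast of $\theta$. The right side is $O(1/n)$ and involves no sensitivity parameter. By contrast, unrestricted selection on the fixed effect and past outcomes can produce a bias of order $n^{-1/2}$.

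Dynamics matter for the constant. If agents decide only once and tastes are independent of outcomes, the same characterization holds with $2$ replaced by about $1.40$ (Proposition \ref{prop:static}). For short panels, Theorem \ref{thm:exact} gives a bound with no remainder when forecasts are linear, shocks are symmetric and $X$ explains more than half the variance of $\theta$. Neither its constant nor the threshold of one half can be improved.

Two recent papers are closest in purpose. Ghanem, Sant'Anna and W\"uthrich (2026) characterize when parallel trends holds for all selection rules based on a given information set, and they benchmark the components of the bias when it fails. Marx, Tamer and Tang (2026) characterize parallel trends and sequential exchangeability under Gaussian learning, and show that equal pre-trends can accompany a violation. We ask how far optimization lets selection move from these two assumptions when the information set is unknown.

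The bound is related to the bracketing of the effect by DiD and lagged-outcome adjustment. In Angrist and Pischke (2009), Ding and Li (2019) and Park and Sasaki (2024), the bracket contains the effect if one of the competing assumptions is true. Wang and Xu (2026) also place the effect inside it in a linear model with both channels of selection, and Chab\'e-Ferret (2015) computes the two biases in parametric earnings models. A bracket of that kind corresponds to $\lambda\in[0,1]$, which is half of the range we find. Arkhangelsky and Hirshberg (2023) and Zhang (2026) use long panels to estimate effects under conditions placed directly on the assignment rule. Altonji, Elder and Taber (2005), Oster (2019) and Rambachan and Roth (2023) have the researcher specify the extent of confounding, whereas here it is derived from behavior.

Our methods draw on the use of optimality inequalities when information is unknown (Caplin and Martin, 2015; Bergemann and Morris, 2016; Dickstein and Morales, 2018; Gualdani and Sinha, 2019) and on the convex surplus function of discrete choice (McFadden, 1981). The constructions are exercises in information design (Kamenica and Gentzkow, 2011). One of them borrows the two-point decomposition used in Skorokhod embedding (Kallenberg, 2002, Chapter 14).

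Section \ref{sec:model} sets out the model, and Section \ref{sec:basic} derives the inequality behind all of our upper bounds. Section \ref{sec:char} gives the characterization and Section \ref{sec:bounds} the bounds on treatment effects. Section \ref{sec:conclusion} concludes. Proofs are in Appendix \ref{apx:proofs}.

\section{Model}
\label{sec:model}

Nobody is treated in periods $t=1-n,\dots,0$. In periods $t=1,\dots,T$ an agent chooses $D_t\in\{0,1\}$, and the researcher observes $D_t$ and $Y_t=Y_t(D_t)$. Outcomes have finite variance, and
\[
Y_t(0)=\delta_t+\theta+\varepsilon_t,\qquad E[\theta]=E[\varepsilon_t]=0 .
\]
The constants $\delta_t$ are unrestricted and unknown to the researcher. Write
\[
X=\frac1n\sum_{t\le0}(Y_t-E[Y_t])=\theta+\eb,\qquad s^2=\Var(\eb),\qquad \mu=\mu(X)=E[\theta\mid X].
\]
Agents share known discount weights $w_t>0$ that sum to one, such as $w_t\propto\beta^t$. The discounted share of time spent untreated is
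\[
S=\sum_{t=1}^T w_t(1-D_t).
\]

An agent starts with information $U$, which includes $X$. After a treatment history $d^{t-1}$ she receives news $A_t(d^{t-1})$ about the control arm and news $B_t(d^{t-1})$ about treated outcomes and costs. Her information $\mathcal I_t(d^{t-1})$ consists of $U$ and all news so far. Her feasible actions may depend on $U$, on $d^{t-1}$ and on the $B$-news so far, which covers staggered adoption and contracts. An integrable random variable $R(d)$ collects all payoffs from path $d$ other than demeaned untreated outcomes. In Marx, Tamer and Tang (2024), with costs $K_t$,
\[
R(d)=\sum_t w_t\,[\,d_tY_t(1)+(1-d_t)\delta_t-K_t(d^t)\,].
\]
All variables take values in standard Borel spaces, strategies are Borel maps, and ties may be broken in any way.

\begin{assumption}[Dynamic Utility Maximization]
\label{a:dum}
For $t\ge1$ and every $d^{t-1}$, $E[\varepsilon_t\mid\mathcal I_t(d^{t-1})]=0$. The agent's strategy maximizes
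\[
E\Big[R(D)+\sum_t w_t(1-D_t)(\theta+\varepsilon_t)\Big]=E[R(D)+\theta S].
\]
\end{assumption}

\begin{assumption}[No Learning across Arms]
\label{a:arms}
Conditional on $U$, the collections $\mathbf A=(\theta,A_t(\cdot))$ and $\mathbf B=(R(\cdot),B_t(\cdot))$ are independent.
\end{assumption}

Assumption \ref{a:arms} permits correlation between the arms through $U$.\footnote{The model also covers $Y_t(1)=(1-c)Y_t(0)+b_t$ with a constant $c>0$ and with $b_t$ known initially. Dropping a term that choices do not affect and dividing by $c$ puts utility in the required form. For $c<0$, reverse the sign of outcomes.}

To separate tastes from beliefs, consider an \emph{auxiliary problem}. In it $\theta$ is replaced by a known number $z$, and the agent sees only $U$ and the $B$-news. Let $W_U(z)$ be the maximum of $E[R(D)+zS\mid U]$ in this problem, and let $F_U(z)$ be $E[S\mid U]$ under an optimal strategy. Using a regular conditional distribution of $U$, define
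\[
F(z,x,\vartheta)=E[F_U(z)\mid X=x,\theta=\vartheta].
\]
This is the untreated share that a group would choose if all its members valued the control arm at $z$. It is automatically nondecreasing in $z$.

\begin{assumption}[Monotone Tastes]
\label{a:tastes}
For some tie-breaking rule in the auxiliary problem, $F$ has a Borel version $\mathbb R^3\to[0,1]$ that is nondecreasing in each argument.
\end{assumption}

We call tastes \emph{neutral} if $F$ depends on $z$ alone. This holds when the conditional law of $\mathbf B$ and the feasible sets depend on $U$ only through a variable independent of $(X,\theta)$. Assumption \ref{a:tastes} also allows a program to be cheaper for people with low past or permanent earnings. An \emph{economy} is a specification of the primitives, together with an optimal strategy, that satisfies Assumptions \ref{a:dum}--\ref{a:tastes}.

Suppose $\omega=\sum_tw_t\Var(D_t)>0$. Our target is the convex average
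\[
\tau=\frac1\omega\sum_t w_t\Var(D_t)\,E[Y_t(1)-Y_t(0)\mid D_t=1],
\]
which is the usual effect on the treated when $T=1$. For a baseline $V$, let $\tau[V]=\omega^{-1}\sum_tw_t\Cov(D_t,Y_t-V)$. This is the coefficient in a weighted regression of $Y_t-V$ on $D_t$ and time effects. Assumption \ref{a:dum} gives $\tau=\tau[\theta]$. The two feasible counterparts are $\did=\tau[X]$ and $\lag=\tau[\mu]$,\footnote{The forecast in $\lag$ comes from pre-treatment data, not from a regression within the selected untreated group. With $n\ge2$, it is identified under Assumption \ref{a:long} below if the characteristic functions of $\theta$ and $\varepsilon_t$ do not vanish (Kotlarski, 1967).} and
\begin{equation}
\label{eq:gaps}
\omega(\tau-\lag)=E[S(\theta-\mu)],\qquad \omega(\did-\lag)=E[S(X-\mu)].
\end{equation}

\section{A Simple Example and a Basic Inequality}
\label{sec:basic}

A stylized calculation shows where the number two comes from.

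\begin{example}[Responding Too Strongly]
\label{ex:quad}
Let $q$ be the deviation of the untreated share from a reference level, with payoff $\theta q-q^2/2$. An agent who uses only $X$ chooses $q=\mu$. Offer her a plan that yields $q=\mu+\lambda(\theta-\mu)$. It raises her expected payoff by
\[
\tfrac12\lambda(2-\lambda)\Var(\theta\mid X).
\]
If $\lambda=0$, treatment is unconfounded given $X$. If $\lambda=1$, then $q=\theta$ and trends are parallel. She is willing to follow the plan exactly when $0\le\lambda\le2$.
\end{example}

General dynamic problems are neither quadratic nor smooth, but two facts survive. The agent can always act as though $\theta$ equaled a forecast based on $X$. Also, whatever she learns about $\theta$, her behavior is feasible in the auxiliary problem at every value of $z$.

\begin{lemma}
\label{lem:basic}
Let Assumptions \ref{a:dum} and \ref{a:arms} hold. For bounded Borel $\psi\ge0$ and integrable $m=m(X)$ and $Z=Z(X,\theta)$,
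\begin{equation}
\label{eq:basic}
E[\psi(X)(Z-\theta)S]\le E\Big[\psi(X)\Big\{\int_m^ZF(z,X,\theta)\,dz+(m-\theta)F(m,X,\theta)\Big\}\Big].
\end{equation}
If Assumption \ref{a:tastes} also holds, then $E[S(\theta-\mu)\mid X]\ge0$ almost surely, so $\tau\ge\lag$.
\end{lemma}

The agent's information about $\theta$ does not appear on the right side of \eqref{eq:basic}. Our upper bounds come from building $Z$ out of $\theta-\eb$, the record she would have had if her past luck were reversed.

\section{Selection under Dynamic Treatment Choices}
\label{sec:char}

\subsection{A Characterization}

\begin{assumption}[Regular Outcomes]
\label{a:long}
The fixed effect has a strictly positive, absolutely continuous density $g$ with $\int|g'|<\infty$. Pre-treatment shocks are i.i.d., independent of $\theta$, and have variance $\sigma^2\in(0,\infty)$.
\end{assumption}

We hold these two distributions fixed and let $n\to\infty$, so that $s^2=\sigma^2/n$. Everything else in the economy may change with $n$. The \emph{selection pattern} of an economy consists of a function $p_n$ and a measure $\alpha_n$:
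\[
p_n(x)=E[S\mid X=x],\qquad \alpha_n(\psi)=s^{-2}E[\psi(X)\Cov(S,\theta\mid X)].
\]
The first records selection on the observed past. The second records the remaining selection on the fixed effect. We write $(p_n,\alpha_n)\to(p,\alpha)$ if $\int fp_n\to\int fp$ for all Lebesgue integrable $f$, and $\alpha_n(\psi)\to\alpha(\psi)$ for all bounded continuous $\psi$.

\begin{theorem}
\label{thm:char}
Let Assumption \ref{a:long} hold.
\begin{enumerate}
\item[(a)] Every sequence of economies has a subsequence along which $(p_n,\alpha_n)\to(p,\alpha)$, where $p:\mathbb R\to[0,1]$ is nondecreasing and
\begin{equation}
\label{eq:char}
\alpha(dx)=\lambda(x)\,g(x)\,dp(x)\quad\text{for a Borel function }\lambda:\mathbb R\to[0,2].
\end{equation}
\item[(b)] Conversely, every pair $(p,\alpha)$ of this form is the limit of a sequence of economies with neutral tastes. Any horizons $T\ge3$ and discount weights with $w_1+w_2\to0$ can be used.
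\end{enumerate}
\end{theorem}

Selection on $X$ alone gives $\lambda=0$, and $E[S\mid X,\theta]=p(\theta)$ gives $\lambda=1$. No overlap or smoothness of the choice rule is assumed, and $p$ may jump. One consequence of \eqref{eq:char} is that, to first order, there is hidden selection only where observed take-up varies with past outcomes.

The economies in part (b) carry out Example \ref{ex:quad} with binary choices. An agent may try the control arm and learn $\theta$, but the trial commits her to choose between two contracts. When $\lambda>1$, these are further apart than she would like. The agents in this construction recall their past only through $X$. With normal shocks they can be given their full history, since its deviations from the mean are uninformative.

\subsection{One-Shot Choices}

The construction uses both experimentation and commitment. With a single decision the range is strictly smaller. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
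\[
\kappa=2\int_0^\infty\frac{z\,\phi(z)^2}{1-\Phi(z)}\,dz\approx1.40 .
\]
The inequalities $z<\phi(z)/(1-\Phi(z))<z+1$ for $z\ge0$ show that $1<\kappa<2$.

\begin{proposition}
\label{prop:static}
Let Assumption \ref{a:long} hold. The limits of selection patterns of economies with $T=1$ and neutral tastes are exactly the pairs in Theorem \ref{thm:char} with $0\le\lambda\le\kappa$.
\end{proposition}

Thus forward-looking agents with neutral tastes generate selection that no static Roy model with neutral tastes can reproduce, whatever its information structure. Since $\kappa>1$, even static choice can put the effect outside the interval from $\lag$ to $\did$. This can happen when what a person learns depends on her record, as when poor outcomes trigger screening.

\subsection{Discussion: The Role of Tastes}

Some restriction on tastes is needed. The rule ``take treatment if $\eb<0$'' depends only on the fixed effect and past outcomes, and it is optimal for suitably chosen costs. It gives $\omega(\did-\tau)=E[\eb^+]$, which is of order $n^{-1/2}$.

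Monotonicity can, however, be exchanged for a bound on how sharply take-up responds to a per-period subsidy. Tastes may then depend on the fixed effect in any way.

\begin{proposition}
\label{prop:slope}
Let Assumptions \ref{a:dum} and \ref{a:arms} hold, with $E[\eb\mid\theta]=0$. If $F(z,x,\vartheta)$ does not depend on $x$ and is $L$-Lipschitz in $z$, then $\omega|\tau-\did|\le Ls^2$.
\end{proposition}

This holds for every $n$ and allows discrete outcomes and heteroskedastic shocks.

\section{Bounds without Parallel Trends}
\label{sec:bounds}

\subsection{Long Pre-Treatment Periods}

\begin{corollary}
\label{cor:mirror}
Let Assumption \ref{a:long} hold. Uniformly over economies with $\omega$ bounded away from zero,
\[
\lag\le\tau\le2\did-\lag+o(1/n),\qquad \did-\lag\le\frac{\sigma^2\sup g}{\omega n}+o(1/n).
\]
For every nonconstant nondecreasing $p:\mathbb R\to[0,1]$ and every $\lambda\in[0,2]$, there are economies with $p_n\to p$ and $(\tau-\lag)/(\did-\lag)\to\lambda$.
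\end{corollary}

DiD is the midpoint of this interval. Among fixed affine combinations of the two estimands, it therefore has the smallest worst-case first-order bias. This justification of DiD does not require parallel trends to be true.

\subsection{Short Pre-Treatment Periods}

Under two shape restrictions, reversing past luck gives a bound with no remainder. Both hold if $\theta$ and $\eb$ are independent and normal.

\begin{assumption}[Linear Forecast and Symmetric Shocks]
\label{a:sym}
$E[\theta\mid X]=\rho X$ for some $\rho\in(0,1)$, and $\eb$ is symmetric about zero given $\theta$.
\end{assumption}

Here $\rho=\Var(\theta)/\Var(X)$ is the share of the variance of $\theta$ that $X$ explains. If $n\ge2$ and pre-treatment shocks are uncorrelated with each other and with $\theta$, then $\rho=\Cov(Y_{-1},Y_0)/\Var(X)$.

\begin{theorem}
\label{thm:exact}
Consider economies that satisfy Assumption \ref{a:sym}.
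\begin{enumerate}
\item[(a)] We have $\rho\Cov(S,X)\le\Cov(S,\theta)$ and $(2\rho-1)\Cov(S,\theta)\le\rho\Cov(S,X)$. If $\rho>1/2$, then
\begin{equation}
\label{eq:exact}
\lag\le\tau\le\did+\frac{\did-\lag}{2\rho-1}.
\end{equation}
\item[(b)] For each $\rho\in(1/2,1)$ and $n\ge2$, there is a distribution of the data, with $T=1$ and exactly parallel pre-trends, for which \eqref{eq:exact} is a nondegenerate interval and is the identified set. Every point is generated by an economy with this $\rho$, neutral tastes and serially uncorrelated shocks.
\item[(c)] Let $(\theta,\eb)$ be normal. For each $c$ with $\max\{2\rho-1,0\}<c<1$, there are economies with $T=1$ and neutral tastes along which $\Cov(S,\theta)/\Cov(S,X)\to\rho/c$. Hence normality does not improve the constant in (a), and this ratio is unbounded if $\rho\le1/2$.
\end{enumerate}
\end{theorem}

For example, if $\rho=0.9$, the effect exceeds DiD by at most $1.25$ times the gap between the two estimands. Part (b) concerns particular distributions, and for others the data may allow a shorter interval. Its construction leaves some agents indifferent, whereas preferences in part (c) are strict. In part (c) the treated share tends to zero, so there is no conflict with Proposition \ref{prop:static}.

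The proof of part (a) does not use the fact that $X$ is a sample mean. With $T=1$, let $\theta$ be the entire demeaned future untreated outcome. Take any predictors that the agent knows and that are jointly normal with $\theta$. Let $\rho$ be their $R^2$, and let $X$ be their forecast divided by $\rho$. Assumption \ref{a:sym} then holds even with persistent shocks and perfect foresight. Under Assumptions \ref{a:dum}--\ref{a:tastes}, $\rho>1/2$ and $\Cov(S,\mu)>0$, part (a) reads
\[
0\le\frac{\Cov(S,\theta-\mu)/\Var(\theta-\mu)}{\Cov(S,\mu)/\Var(\mu)}\le\frac{2\rho}{2\rho-1}.
\]
The middle term is a proportional selection coefficient of the kind used by Altonji, Elder and Taber (2005) and Oster (2019).

\section{Conclusion}
\label{sec:conclusion}

Learning about the control arm breaks parallel trends, but under monotone tastes optimization limits the size of the failure. With long pre-treatment periods, the choice model permits between zero and twice the hidden selection that DiD presumes, and every amount in that range.

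The results have limits. Theorem \ref{thm:char} is a first-order characterization of how the untreated share covaries with past outcomes and the fixed effect. It is not an observational equivalence for entire treatment paths. The bounds apply to one discount-weighted average of effects, and not to each period or cohort. With several decisions, they also require the predictable part of untreated outcomes to be a fixed effect. Evolving latent states and unknown discount factors remain open.

\appendix
\section{Proofs}
\label{apx:proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The horizon and action sets are finite. Backward induction therefore gives an optimal auxiliary strategy that is jointly measurable in $(U,z)$ and the news. Using the strategy for $z$ when the value is $z'$ shows that
\[
W_U(z')\ge W_U(z)+(z'-z)F_U(z).
\]
Thus $W_U$ is convex with subgradient $F_U$, and $W_U(z')-W_U(z)=\int_z^{z'}F_U$.

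Condition on $(U,\mathbf A)$. Then $Z$ is a constant, and the agent's actual strategy is a feasible auxiliary strategy. By Assumption \ref{a:arms}, $\mathbf B$ still has its law given $U$. Hence
\begin{equation}
\label{eq:upper}
E[R(D)+ZS\mid U,\mathbf A]\le W_U(Z).
\end{equation}
Next, the agent could follow the optimal auxiliary strategy for $z=m(X)$. Given $(U,\mathbf A)$, this pays $W_U(m)+(\theta-m)F_U(m)$ in expectation. She can switch to it on any event determined by $U$, so
\begin{equation}
\label{eq:lower}
E[R(D)+\theta S\mid U]\ge E[W_U(m)+(\theta-m)F_U(m)\mid U].
\end{equation}
Multiply \eqref{eq:upper} and \eqref{eq:lower} by $\psi(X)$, take expectations and subtract. Conditioning on $(X,\theta)$ gives \eqref{eq:basic}.

For the last claim, set $Z=m=\mu$. Assumption \ref{a:tastes} gives $(\mu-\theta)F(\mu,X,\theta)\le(\mu-\theta)F(\mu,X,\mu)$, and the right side has mean zero given $X$. So $E[\psi(X)(\theta-\mu)S]\ge0$ for all $\psi\ge0$.
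\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}(a)]
The density $g$ is bounded, uniformly continuous and vanishes at infinity. The density $g_n$ of $X$ satisfies $\|g_n-g\|_1\le s\|g'\|_1$. By the central limit theorem and $E[\eb^2/s^2]=1$, the variables $\eb^2/s^2$ are uniformly integrable. For the same reason, $\eb$ can be coupled with a standard normal $N$ so that $\|\eb-sN\|_2=o(s)$. In particular,
\begin{equation}
\label{eq:ui}
E[\eb^2\eta(|\eb|)]=o(s^2)\quad\text{for bounded $\eta$ with }\eta(0+)=0 .
\end{equation}

Let $\psi\ge0$ be bounded with two bounded derivatives. Constants $C$ depend only on $\psi$ and $g$. Put $G(x)=F(x,x,x)$, a nondecreasing function into $[0,1]$ that may depend on $n$. If $|z-\theta|\le u$ and $|x-\theta|\le u$, Assumption \ref{a:tastes} gives
\begin{equation}
\label{eq:smooth}
|F(z,x,\theta)-G(\theta)|\le G(\theta+u)-G(\theta-u),\qquad E[G(\theta+u)-G(\theta-u)]\le2u\sup g .
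\end{equation}
By independence, \eqref{eq:smooth} can be applied conditional on $\eb$.

\medskip
\emph{Step 1: $\int f(p_n-G)\to0$ for every integrable $f$.} Use \eqref{eq:basic} with $m=X$ and $Z=X+u$ for a constant $u$. By \eqref{eq:smooth},
\[
u\,E[\psi(X)(S-G(\theta))]\le C(s+|u|s+u^2).
\]
Taking $u=\pm\sqrt s$ shows that this expectation is $O(\sqrt s)$. It differs from $\int\psi g(p_n-G)$ by $O(s)$. Since $g>0$, the functions $\psi g$ span a dense subspace of $L^1$. As $|p_n-G|\le1$, the claim follows.

\medskip
\emph{Step 2: uniformly over Borel $f$ with $|f|\le1$,}
\begin{equation}
\label{eq:tweedie}
E[f(X)\eb]=-s^2\int fg'+o(s^2).
\end{equation}
The left side equals $\int f(x)E[\eb\{g(x-\eb)-g(x)\}]\,dx$. Moreover,
\[
\|g(\cdot-u)-g+ug'\|_1\le|u|\,\eta(|u|),\qquad \eta(u)=\sup_{|v|\le u}\|g'(\cdot-v)-g'\|_1 .
\]
Translation is continuous in $L^1$, so \eqref{eq:ui} gives \eqref{eq:tweedie}.

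\medskip
\emph{Step 3: reversing past luck.} Use \eqref{eq:basic} with $m=X$ and $Z=\theta-\eb$. For either sign of $\eb$, Assumption \ref{a:tastes} implies
\[
\int_{\theta+\eb}^{\theta-\eb}F(z,X,\theta)\,dz\le-\int_{-\eb}^{\eb}F(\theta+v,\theta,\theta)\,dv,\qquad \eb\,F(X,X,\theta)\le\eb\,G(X).
\]
Define $\Delta(u,\theta)=\int_{-u}^u\{F(\theta+v,\theta,\theta)-G(\theta)\}\,dv$. Then
\begin{equation}
\label{eq:three}
-E[\psi(X)\eb S]\le-2E[\psi(X)\eb G(\theta)]+E[\psi(X)\eb G(X)]-E[\psi(X)\Delta(\eb,\theta)].
\end{equation}
We have $E[\psi(\theta)\eb G(\theta)]=0$. A Taylor expansion of $\psi$ and \eqref{eq:ui} then show that the first term on the right is $-2s^2\int\psi'gG+o(s^2)$. By \eqref{eq:tweedie}, the second is $-s^2\int\psi g'G+o(s^2)$.

The third term is $o(s^2)$. To see this, note from \eqref{eq:smooth} that
\[
E|\Delta(u,\theta)-\Delta(u',\theta)|\le C(|u|+|u'|)\,|u-u'| .
\]
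Taking $u'=0$ shows that replacing $\psi(X)$ by $\psi(\theta)$ changes the third term by at most $CE[\eb^2\min\{1,|\eb|\}]=o(s^2)$. What remains is $E[\chi(\eb)]$, where $\chi(u)=E[\psi(\theta)\Delta(u,\theta)]$. The function $\chi$ is odd, so $E[\chi(sN)]=0$. By the Cauchy--Schwarz inequality,
\[
|E[\chi(\eb)]|=|E[\chi(\eb)-\chi(sN)]|\le Cs\,\|\eb-sN\|_2=o(s^2).
\]

\medskip
\emph{Step 4: passing to the limit.} Since $\theta-\mu=-\eb+E[\eb\mid X]$,
\[
s^2\alpha_n(\psi)=-E[\psi(X)\eb S]+E[\psi(X)p_n(X)\eb].
\]
Steps 1--3 and Lemma \ref{lem:basic} now give
\begin{equation}
\label{eq:local}
0\le\alpha_n(\psi)\le-2\int(\psi g)'G+o(1)=2\int\psi g\,dG+o(1).
\end{equation}
By Helly's theorem, along a subsequence $G$ converges almost everywhere to a nondecreasing $p$. Step 1 gives $p_n\to p$, and the right side of \eqref{eq:local} tends to $2\int\psi g\,dp$.

Taking $\psi=1$ shows that the measures $\alpha_n$ are bounded. Taking $\psi\le1$ equal to zero on $[-M,M]$ and to one outside $[-M-1,M+1]$ shows that they are tight. A further subsequence thus converges weakly to some $\alpha$ with $0\le\alpha\le2g\,dp$. The Radon--Nikodym theorem gives \eqref{eq:char}.
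\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}(b)]
Fix $h>0$. Write $w_*=1-w_1-w_2$ and $e=\theta-\mu$. Shocks $\varepsilon_t$ with $t\ge1$ are independent of everything else.

\medskip
\emph{Types and information.} Draw $k\in[-\infty,\infty]$ independently of outcomes, with distribution function $p$ at its continuity points. Type $-\infty$ can never be treated, and type $+\infty$ must always be treated. A finite type has a cost $\xi$ that is uniform on $[k-h,k+h]$, otherwise independent, and revealed in period 3. Let
\[
Q(z)=P(\xi<z\mid k),\qquad\Lambda(z)=E[(z-\xi)^+\mid k].
\]
Then $\Lambda$ is convex, $\Lambda'=Q$, and $\Lambda''=1/(2h)$ on $(k-h,k+h)$.

Let $\pi_X$ be the law of $e$ given $X$. If $e\ne0$, draw $e'$ from the measure proportional to $|u|\pi_X(du)$ on the half-line of the opposite sign. Let $a<0<b$ be $e$ and $e'$ in increasing order. If $e=0$, set $a=b=0$. The two half-lines have the same normalizing constant because $\pi_X$ has mean zero. So, when $a<0<b$, we have $P(e=b\mid X,a,b)=|a|/(|a|+b)$. With $U=(k,X,a,b)$, it follows that $E[e\mid U]=0$.

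\medskip
\emph{Options.} Under the \emph{default}, $d_1=d_2=1$ and no news about $\theta$ arrives. The agent sees $\xi$ and chooses $d_3=\dots=d_T$, with $R=-w_*\xi(1-d_3)$. If she values the control arm at $y$, the default is worth $w_*\Lambda(y)$.

Let $J$ be the interval $\{z\in[k-h,k+h]:w_*Q(z)\ge w_1+w_2\}$, and let $\mathcal E$ be the event that both $\mu+2a$ and $\mu+2b$ lie in $J$. On $\mathcal E$ the agent may instead choose a \emph{trial}, $d_1=0$, which reveals $\theta$. Her action $d_2$ then selects one of two contracts,
\[
z\in\{\mu+\lambda(k)a,\ \mu+\lambda(k)b\}\subset J .
\]
Under contract $z$, an independent lottery dictates $d_3=\dots=d_T$ in such a way that the expected untreated share is $w_*Q(z)$. This is possible because $z\in J$. The contract has $R=w_*\{\Lambda(z)-zQ(z)\}$, so at value $y$ it is worth
\begin{equation}
\label{eq:tangent}
w_*\{\Lambda(z)+Q(z)(y-z)\}\le w_*\Lambda(y).
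\end{equation}
The default is therefore always optimal in the auxiliary problem. Hence $F_U=w_*Q$ depends only on $k$, and tastes are neutral. Assumption \ref{a:arms} holds by construction.

\medskip
\emph{Optimal behavior.} On $\mathcal E$ we have $\theta\in J$. At $y=\theta$, the left side of \eqref{eq:tangent} equals $w_*\{\Lambda(\theta)-(\theta-z)^2/(4h)\}$. After a trial the agent thus wants the contract nearer to $\theta$. Contract $z=\mu+\lambda(k)e$ is at distance $|1-\lambda(k)|\,|e|\le|e|$, and the other is at distance at least $|e|$. Given $U$, the trial is therefore worth
\[
w_*\Big\{\Lambda(\mu)+\frac{\lambda(k)(2-\lambda(k))}{4h}E[e^2\mid U]\Big\}\ge w_*\Lambda(\mu).
\]
It is optimal to take the trial whenever it is available. For finite types this gives
\begin{equation}
\label{eq:rule}
E[S\mid U,\theta]=w_*\Big\{Q(\mu)+\mathbf 1_{\mathcal E}\frac{\lambda(k)e}{2h}\Big\},
\quad\text{so}\quad
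\alpha_n(\psi)=\frac{w_*}{2h}E\Big[\psi(X)\lambda(k)\mathbf 1_{\mathcal E}\frac{e^2}{s^2}\Big].
\end{equation}
Infinite types contribute nothing to $\alpha_n$.

\medskip
\emph{Limits.} By \eqref{eq:tweedie}, $E[\eb\mid X]/s\to0$ in $L^1$. Its square is uniformly integrable, so it also converges in $L^2$. Hence $E|e^2-\eb^2|=o(s^2)$, and $e^2/s^2$ is uniformly integrable.

Given $U$, whichever of $a$ and $b$ is larger in absolute value contributes at least half of $E[e^2\mid U]$. For fixed $\gamma>0$, therefore,
\[
E[e^2\mathbf 1\{\max(|a|,b)>\gamma\}]\le2E[e^2\mathbf 1\{|e|>\gamma\}]=o(s^2).
\]
Suppose $\max(|a|,b)\le\gamma$ and $n$ is large. Then $\mathbf 1_{\mathcal E}=\mathbf 1\{|\theta-k|<h\}$ unless $\theta$ is within $4\gamma$ of $k\pm h$. This last event is independent of $\eb$ and has probability at most $16\gamma\sup g$. Letting $n\to\infty$ and then $\gamma\to0$ in \eqref{eq:rule}, we obtain for bounded continuous $\psi$
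\[
\alpha_n(\psi)\to\int\lambda(k)\Big\{\frac1{2h}\int_{k-h}^{k+h}\psi g\Big\}\,dp(k).
\]
Also, $\mu(X)-X\to0$ in probability and $g_n\to g>0$ in $L^1$. So $p_n$ converges to the average of $p$ over $[x-h,x+h]$.

As $h\to0$, these limits tend to $(p,\lambda g\,dp)$. Our notion of convergence is metrizable on $[0,1]$-valued functions and finite positive measures. A diagonal choice of $h=h_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:static}]
Let $k=E[R(1)-R(0)\mid U]$, with $k=\pm\infty$ if only one action is feasible. The agent stays untreated if $E[\theta\mid U]>k$ and takes treatment if $E[\theta\mid U]<k$. Neutral tastes mean that $k$ is independent of $(X,\theta)$. Its distribution function equals $G$ off a countable set.

Put $S^\circ=\mathbf 1\{X>k\}$. For infinite $k$ we have $S=S^\circ$, and such types contribute zero below. For finite $k$, put $y=(X-k)/s$ and $\zeta=\operatorname{sign}(y)\,\eb/s$. Then
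\[
-(S-S^\circ)\eb=s|S-S^\circ|\zeta,\qquad(S-S^\circ)(\theta-k)=s|S-S^\circ|(\zeta-|y|).
\]
Let $\ell(z)=\phi(z)/(1-\Phi(z))=E[N\mid N>z]$. For $y>0$, set $z(y)=0$ if $y\le\ell(0)$ and $z(y)=\ell^{-1}(y)$ otherwise. Integration by parts gives
\begin{equation}
\label{eq:kappa}
2\int_0^\infty\phi(z(y))\,dy=2\phi(0)\ell(0)+2\int_0^\infty\phi\,\ell'=\kappa .
\end{equation}

\emph{Necessity.} Take $\psi$ as in the proof of Theorem \ref{thm:char}(a), and pass to a subsequence with $G\to p$. Independence gives $E[\psi(X)S^\circ(\theta-\mu)]=0$. Hence
\[
s^2\alpha_n(\psi)=-E[\psi(X)(S-S^\circ)\eb]+E[\psi(X)(p_n-G)(X)\eb],
\]
and the last term is $o(s^2)$ by Steps 1 and 2. Optimality gives $(S-S^\circ)E[\theta-k\mid U]\ge0$. So for any bounded Borel $\nu\ge0$,
\[
\alpha_n(\psi)\le s^{-1}E\big[\psi(X)\{\zeta+\nu(|y|)(\zeta-|y|)\}^+\big]+o(1).
\]
Choose $\nu(y)=z(y)/(y-z(y))$ for $y\le M$ and $\nu(y)=1$ for $y>M$.

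Given $(k,\eb)$, the variable $y$ has density $s\,g(k+sy-\eb)$. The positive part vanishes for $|y|>M+2|\eb|/s$. Its integral over $y$ is a continuous function of $\eb/s$ with at most quadratic growth. By uniform integrability and the uniform continuity of $\psi$ and $g$, the right side converges to
\[
2\int_0^\infty E\{N+\nu(y)(N-y)\}^+\,dy\cdot\int\psi g\,dp .
\]
For $y\le M$, the inner expectation is $(1+\nu(y))E(N-z(y))^+=\phi(z(y))$. The integral over $y>M$ vanishes as $M\to\infty$. By \eqref{eq:kappa}, $\alpha\le\kappa g\,dp$.

\medskip
\emph{Sufficiency.} Let $k$ have distribution function $p$, independently of outcomes, and fix $M,\gamma>0$. Every agent knows $(X,k)$. If $|y|\le M$, then with probability $\lambda(k)/\kappa$ she is also told whether $\zeta>z(|y|)+\gamma$. Uninformed agents contribute nothing to $\alpha_n$.

Fix $k$ and $y\ne0$. Because $g$ is bounded, continuous and positive, the law of $\zeta$ given $X=k+sy$ converges to that of $N$, together with its first absolute moment. Also $\ell(z(|y|)+\gamma)>|y|$. For large $n$, an informed agent therefore departs from $S^\circ$ exactly when the answer is yes. Her conditional covariance between $S$ and $\theta/s$ tends to $\phi(z(|y|)+\gamma)$. This covariance times $g_n(k+sy)$ is bounded by $2\sup g$, so dominated convergence gives
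\[
\alpha_n(\psi)\to\frac2\kappa\int_0^M\phi(z(y)+\gamma)\,dy\cdot\int\psi\lambda g\,dp
\]
for bounded continuous $\psi$. Step 1 gives $p_n\to p$. Now let $M\to\infty$ and $\gamma\to0$ along a diagonal sequence, and use \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slope}]
Write $f(z)=F(z,X,\theta)$, which depends only on $z$ and $\theta$. Use \eqref{eq:basic} with $\psi=1$, $m=X$ and $Z=\theta\pm\eb$. The term in braces equals
\[
\int_0^{\pm\eb}f(\theta+v)\,dv+\int_0^{\eb}\{f(\theta+\eb)-f(\theta+v)\}\,dv\le\pm\eb f(\theta)+L\eb^2 .
\]
Since $E[\eb f(\theta)]=0$, we get $|E[\eb S]|\le Ls^2$. By \eqref{eq:gaps}, $E[\eb S]=\omega(\did-\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mirror}]
By \eqref{eq:gaps}, $\omega(\tau-\lag)=s^2\alpha_n(1)$. By \eqref{eq:gaps} and Steps 1 and 2,
\[
\omega(\did-\lag)=E[p_n(X)\eb]=s^2\int g\,dG+o(s^2).
\]
The two bounds follow from \eqref{eq:local} with $\psi=1$ and from $\int g\,dG\le\sup g$. They hold along every sequence of economies, so they hold uniformly. For the last claim, apply Theorem \ref{thm:char}(b) with constant $\lambda$ and note that $\int g\,dp>0$.
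\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) The first inequality is in Lemma \ref{lem:basic}. For the second, use \eqref{eq:basic} with $\psi=1$, $m=\mu=\rho(\theta+\eb)$ and $Z=\rho(\theta-\eb)$. As in the proof of the lemma, $E[(\mu-\theta)F(\mu,X,\theta)]\le0$. By Assumption \ref{a:tastes},
\[
\int_m^ZF(z,X,\theta)\,dz\le-\int_{\rho(\theta-\eb)}^{\rho(\theta+\eb)}F(z,\theta,\theta)\,dz .
\]
The right side is odd in $\eb$, so it has mean zero given $\theta$. Thus $E[(Z-\theta)S]\le0$, where $Z-\theta=(2\rho-1)\theta-\rho X$. Substituting into \eqref{eq:gaps} gives \eqref{eq:exact}.

\medskip
(b) We work with uncentered $\theta$ and $X$, since centering only shifts time effects and thresholds. Let $r=2\rho-1$ and $\Gamma(q)=q(1-q)/\{2(1+q)\}$. The function $\Gamma$ is positive on $(0,1)$ and zero at the endpoints. By the intermediate value theorem, some $q_0\in(0,1-r)$ satisfies $\Gamma(q_0)=\Gamma(q_0+r)$. Call this common value $\Gamma_0$, and put $q_x=q_0+rx$.

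Let $(X,X')$ be consecutive states of the stationary Markov chain on $\{0,1\}$ with $P(X'=1\mid X=x)=q_x$. Set $\theta=(X+X')/2$. The pair is exchangeable, so $\eb=(X-X')/2$ is symmetric given $\theta$. The forecast $\mu(x)=(x+q_x)/2$ has slope $\rho$, and $\mu(0)<1/2<\mu(1)$.

Let pre-treatment outcomes be $X+u_t$. Here $(u_t)$ is an independent centered normal vector with covariance matrix $\Var(\eb)(nI-\mathbf 1\mathbf 1')$. The $u_t$ sum to zero, and the shocks $\eb+u_t$ are serially uncorrelated. Treatment will be independent of $(u_t)$, so pre-trends are parallel.

Set $Y_1(1)=0$, and choose costs so that $R(1)-R(0)$ is a known threshold $k$. There are two groups. Group membership and $k$ are independent of $(X,X')$.
\begin{itemize}
\item \emph{Uninformed} agents know $X$. They have $k=-1$ with probability $(1+q_0)/3$, $k=1/2$ with probability $r/3$, and $k=2$ otherwise. Thus $E[S\mid X,X']=(1+q_X)/3$.
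\item \emph{Informed} agents know $(X,X')$, and $k$ is uniform on $\{-1,1/2,2\}$. Those with $k=1/2$ stay untreated exactly when $X'=1$, which is optimal. Thus $E[S\mid X,X']=(1+X')/3$.
\end{itemize}
In both groups, $E[S\mid X]=(1+q_X)/3$ and $\Cov(S,X)=r\Var(X)/3>0$. The difference $E[\theta\mid X,S=1]-\mu(X)$ is $0$ in the first group and $\Gamma(q_X)=\Gamma_0$ in the second.

Let a share $\pi\in[0,1]$ be informed. Let $Y_1(0)$ take values $\pm1$, with mean $\theta-\pi\Gamma_0\in[-1,1]$ conditional on all of the above. The time effect is then $-\pi\Gamma_0$, and $E[Y_1\mid X,S=1]=\mu(X)$. So the distribution of the data does not depend on $\pi$.

The covariance $\Cov(S,\theta)$ is affine in $\pi$. At $\pi=0$ it equals $\rho\Cov(S,X)$. At $\pi=1$ it equals $\rho\Var(X)/3=\rho\Cov(S,X)/(2\rho-1)$. Hence $\tau$ covers the whole interval \eqref{eq:exact}.

\medskip
(c) Normalize $\Var(\theta)=1$, so that $\mu$ and $\theta-\mu$ are independent normals with variances $\rho$ and $1-\rho$. Give everyone the threshold $k=-M$. Agents with $\mu\in[-cM-1,-cM]$ learn $\theta$, and the others know only $X$. For large $M$, the treated form two disjoint events,
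\[
\mathcal E_1=\{\mu<-M\},\qquad\mathcal E_2=\{-cM-1\le\mu\le-cM,\ \theta<-M\}.
\]
Normal tail estimates give
\[
-2\log P(\mathcal E_1)\sim\frac{M^2}\rho,\qquad-2\log P(\mathcal E_2)\sim M^2\Big\{\frac{c^2}\rho+\frac{(1-c)^2}{1-\rho}\Big\}.
\]
The second rate is smaller because $2\rho-1<c<1$. Thus $P(\mathcal E_1)/P(\mathcal E_2)\to0$.

On $\mathcal E_1$, the conditional means of $\theta$ and $\mu$ are $O(M)$. On $\mathcal E_2$ they are $-M+O(1)$ and $-cM+O(1)$. As $M\to\infty$,
\[
\frac{\Cov(S,\theta)}{\Cov(S,X)}=\rho\,\frac{E[D_1\theta]}{E[D_1\mu]}\to\frac\rho c .\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altonji, J., T. Elder and C. Taber (2005): ``Selection on Observed and Unobserved Variables: Assessing the Effectiveness of Catholic Schools,'' \emph{Journal of Political Economy}, 113.
\item Angrist, J. and J.-S. Pischke (2009): \emph{Mostly Harmless Econometrics}, Princeton University Press.
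\item Arkhangelsky, D. and D. Hirshberg (2023): ``Large-Sample Properties of the Synthetic Control Method under Selection on Unobservables,'' arXiv:2311.13575.
\item Bergemann, D. and S. Morris (2016): ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games,'' \emph{Theoretical Economics}, 11.
\item Caplin, A. and D. Martin (2015): ``A Testable Theory of Imperfect Perception,'' \emph{Economic Journal}, 125.
\item Chab\'e-Ferret, S. (2015): ``Analysis of the Bias of Matching and Difference-in-Difference under Alternative Earnings and Selection Processes,'' \emph{Journal of Econometrics}, 185.
\item Dickstein, M. and E. Morales (2018): ``What Do Exporters Know?'' \emph{Quarterly Journal of Economics}, 133.
\item Ding, P. and F. Li (2019): ``A Bracketing Relationship between Difference-in-Differences and Lagged-Dependent-Variable Adjustment,'' \emph{Political Analysis}, 27.
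\item Ghanem, D., P. Sant'Anna and K. W\"uthrich (2026): ``Selection and Parallel Trends,'' arXiv:2203.09001.
\item Gualdani, C. and S. Sinha (2019): ``Identification in Discrete Choice Models with Imperfect Information,'' working paper.
\item Kallenberg, O. (2002): \emph{Foundations of Modern Probability}, 2nd ed., Springer.
\item Kamenica, E. and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101.
\item Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \emph{Pacific Journal of Mathematics}, 20.
\item Marx, P., E. Tamer and X. Tang (2024): ``Parallel Trends and Dynamic Choices,'' \emph{Journal of Political Economy Microeconomics}, 2.
\item Marx, P., E. Tamer and X. Tang (2026): ``Heterogeneous Treatment Effects via Dynamic Panel Data Methods,'' arXiv:2410.19060.
\item McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press.
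\item Oster, E. (2019): ``Unobservable Selection and Coefficient Stability: Theory and Evidence,'' \emph{Journal of Business and Economic Statistics}, 37.
\item Park, Y. and Y. Sasaki (2024): ``Matching $\le$ Hybrid $\le$ Difference in Differences,'' arXiv:2411.07952.
\item Rambachan, A. and J. Roth (2023): ``A More Credible Approach to Parallel Trends,'' \emph{Review of Economic Studies}, 90.
\item Vytlacil, E. (2002): ``Independence, Monotonicity, and Latent Index Models: An Equivalence Result,'' \emph{Econometrica}, 70.
\item Wang, Y. and Y. Xu (2026): ``Design-Robust Estimators for Causal Panel Analysis,'' arXiv:2612.19704.
\item Zhang, W. (2026): ``Causal Inference under Dynamic Selection and Latent Heterogeneity,'' arXiv:2609.17170.
\end{list}

\end{document}
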